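# Ski Rental from Noisy Price Quotes: Optimal Guarantees Without Knowing the Buy Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal ski-rental algorithms are tuned to the buy cost $b$. Shah and Rajkumar asked what can be done when $b$ is seen only through unbiased predictions, which we call quotes. They obtained sublinear regret over $T$ seasons when one quote has variance $O(1/T)$. We determine what noise of constant size costs, at every point of the optimal consistency–robustness trade-off. With $m$ quotes, the relative loss is $\Theta(1/m)$. With $m$ quotes *on average*, it is $\Theta(1/m^2)$. If the noise has a known regular density that ends in a jump, a constant number of quotes lose nothing: two quotes uniform on $[0,2b]$ give competitive ratio exactly $e/(e-1)$. In the original integer model with $n$ ski experts, we obtain regret $O(\sqrt{T\log n})$ with unknown noise laws of constant variance. Our single-season upper bounds extend to TCP acknowledgment and vertex-weighted online matching.

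## 1 Introduction

A skier pays rent at unit rate until she buys skis at price $b$, and she does not know when the season will end. The best randomized strategy is $e/(e-1)$-competitive [13]. When the length of the season is predicted, the best trade-off between trusting and distrusting the prediction is also known [18, 20]. These strategies all take the exact price as input.

In the sequential ski rental problem of Shah and Rajkumar [19], the price changes every season and is revealed only after the decision. The learner sees unbiased quotes and competes with experts who know the true price. The analysis in [19] waits until the estimated price is so accurate that the experts cannot tell the difference. It therefore needs a quote whose variance vanishes with the horizon. This leaves the basic question open: *what does an online algorithm lose when the noise in its cost parameter does not vanish?*

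Since $m$ quotes locate the price to within about $m^{-1/2}$, one might expect a loss of that order. We show that the loss is far smaller, and sometimes zero. The reason is that an optimal algorithm can round the price down to a coarse random grid at no cost, so the quotes only have to supply the rounded price. Our contributions are as follows.

- **A fixed panel.** For quotes with relative variances $\gamma_1,\dots,\gamma_m$, the optimal loss is $\Theta\big((\sum_i1/\gamma_i)^{-1}\big)$.
- **A budget.** If $m$ bounds only the expected number of quotes, the optimal loss is $\Theta(m^{-2})$. The noise law need not be known.
- **No loss.** For a known regular noise density that ends in a jump, finitely many quotes reproduce the optimal algorithm exactly. If the density falls continuously to zero at its upper end, no finite number suffices.
- **No regret at constant variance.** In the model of [19], we obtain regret $O(\sqrt{T\log n})$ under a *lower* bound on the variances.
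- **Other problems.** The first three upper bounds also hold for TCP acknowledgment and vertex-weighted online matching.

For example, consider a service that must decide when to migrate a job and can measure the migration cost only by noisy probes. Estimating that cost to relative accuracy $\varepsilon$ takes on the order of $\varepsilon^{-2}$ probes. Coming within $\varepsilon$ of the optimal competitive ratio takes $\Theta(\varepsilon^{-1/2})$ probes on average.

## 2 Related Work

The closest work is [19]. We take from it the model, the use of Hedge, and the idea of making a ski-rental algorithm insensitive to the price by rounding. Its CostRobust algorithm is guaranteed to tolerate only errors smaller than half a day's rent. The guarantee we aim to preserve is that of Purohit, Svitkina and Kumar [18], whose trade-off Wei and Zhang [20] proved optimal.

Other work considers several predictions [9], learned predictions [14], distributional predictions [6] and random signals [2]. In each case the information concerns the season, and the price is known. Levy, Touitou and Rosenberg [15] study paging with unknown weights that persist and can be learned over time. Here each season has a new price.

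Acting on an unknown mean through samples is the subject of Bernoulli factories [17, 8]. A random number of noisy copies is used for online learning in [4], and random rounding of estimates is a standard tool for replicability [11]. The quadratic saving from stopping early when an estimate is far from a random threshold appears in Bayesian sequential testing [5] and in replicable testing [10]. We use that idea too. Our rate also needs a rounding that loses nothing, and an early-stopping estimator whose bias is as small as its variance.

Section 7 builds on Karlin, Kenyon and Randall [12], Aggarwal et al. [1], and Devanur, Jain and Kleinberg [7]. The optimal weight perturbation for matching is unique up to scale [16], and we reproduce it from noisy weights.

## 3 Preliminaries

**Ski-Rental Problem.** The price $b$ and the season length $x$ are positive reals. Buying at time $\tau$ costs
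$$ALG=\min(x,\tau)+b\,\mathbf 1\{\tau<x\},$$
and $OPT=\min(x,b)$. For integer $x$, rounding $\tau$ down does not increase the cost, so our guarantees also hold with whole days. For $r>0$, define the distribution function
$$F_r(z)=\frac{e^{\min(z,r)}-1}{e^r-1}.$$
If $\tau/b\sim F_r$, direct integration gives
$$\mathbf E[ALG]=\frac{\min(x,rb)}{1-e^{-r}}.\tag{1}$$

**Robustness and Consistency.** Fix $\lambda\in(0,1]$. Put $\alpha=1/(1-e^{-\lambda})$ and $\beta=\lambda\alpha$, so that $1<\beta<2$. Given the true price and a prediction $y>0$ of $x$, the continuous form of the algorithm in [18] has expected cost at most
$$\phi(b,x,y)=\min\{\alpha\,OPT,\ \beta\,(OPT+|x-y|)\}.$$
No $\alpha$-robust algorithm is better than $\beta$-consistent [20]. For $\lambda=1$ we have $\phi=\frac e{e-1}OPT$. The function $\phi$ is concave and nondecreasing in $b$, and $OPT\le\phi\le\alpha\,OPT$.

**Hedge Algorithm.** For $N$ experts whose losses lie in an interval of length $D$, Hedge has regret at most $D\sqrt{T\ln N}$ over $T$ rounds [3, Theorem 2.2].

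## 4 Problem Setting

### 4.1 Sequential Setup

An oblivious adversary fixes prices $b^t$, lengths $x^t$ and predictions $y_1^t,\dots,y_n^t$ for $T$ seasons. In season $t$ the learner sees the predictions, obtains quotes, and chooses a buying time. She then learns $b^t$ and $x^t$. All quotes are independent.

### 4.2 Buy Expert Predictions

We consider three models.

- **Panel.** The learner reads $m$ quotes $a_1,\dots,a_m$ with $\mathrm{Var}(a_i/b)\le\gamma_i$, where $0<\gamma_i\le1/4$. We write $\gamma_*=(\sum_i1/\gamma_i)^{-1}$.
- **Budget.** The learner requests quotes one at a time. In each season and on every input, the expected number of requests is at most $m$, where $m\ge1$.
- **Known law.** The learner reads $a_i=bZ_i$ for $i\le m$, where the $Z_i$ have fixed, known laws.

In the first two models each quote has mean $b$ and lies in $[b/2,3b/2]$. Its law is otherwise arbitrary, is unknown to the learner, and may depend on the input. This includes the setting of [19], where $b\ge2$ and the errors lie in $[-1,1]$.

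The *excess* of a single-season rule is the least $\varepsilon\ge0$ such that $\mathbf E[ALG]\le(1+\varepsilon)\phi(b,x,y)$ for all $b,x,y$ and all admissible quote laws.

### 4.3 Ski Expert Predictions

Ski expert $j$ runs Algorithm 1 below, using her prediction $y_j^t$ and the rounding of the *true* price. Let $l_j^t$ be her expected ratio $ALG/OPT$. Let $\bar l_j^t=\phi(b^t,x^t,y_j^t)/OPT^t$ be her guaranteed ratio. Theorem 1 shows that $l_j^t\le\bar l_j^t$, with equality when $\lambda=1$.

### 4.4 Regret

As in [19], we compare the learner with the best expert who knows the prices:
$$R_T=\sum_{t=1}^T\frac{\mathbf E[ALG^t]}{OPT^t}-\min_j\sum_{t=1}^Tl_j^t .$$
We define $\bar R_T$ in the same way, with $\bar l$ in place of $l$. Thus $\bar R_T\le R_T$.

## 5 Algorithm

### 5.1 Rounded Ski Rental

Put
$$\theta=\frac{1-e^{-\lambda}}{\lambda(1-e^{-1/\lambda})}.$$
Appendix A checks that $\theta<1$ for $\lambda<1$. Set $\kappa=2$ if $\lambda=1$, and otherwise set
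$$\kappa=\max\Big\{1+\frac1\lambda,\ \frac{1+\theta}{1-\theta}\Big\}.$$

The *grid* is a Poisson process on $(0,\infty)$ with intensity $\kappa\,dv/v$, independent of the quotes. Rounding a number $s$ down to the grid gives the law $Q_s$ with distribution function $(v/s)^\kappa$ on $[0,s]$. For $s\le s'$,
$$Q_{s'}\text{ restricted to }(0,s]\text{ equals }(s/s')^\kappa Q_s.\tag{2}$$

For $r\in\{\lambda,1/\lambda\}$, define
$$G_r(z)=F_r(z)-\frac z\kappa F_r'(z)\quad(0\le z<r),\qquad G_r(z)=1\quad(z\ge r).$$
On $[0,r)$, the derivative of $G_r$ has the sign of $\kappa-1-z\ge0$. Hence $G_r$ is a distribution function.

> **Algorithm 1: Rounded Ski Rental**
>
> Input: a rounded price $v$ and a prediction $y$.
> 1. Set $r=\lambda$ if $v\le y$, and $r=1/\lambda$ otherwise.
> 2. Draw $\xi\sim G_r$ and buy at time $v\xi$.

**Theorem 1.** *If $v\sim Q_b$, then Algorithm 1 has expected cost at most $\phi(b,x,y)$.*

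*Proof.* For almost every $v$,
$$\frac d{dv}\big[v^\kappa F_r(z/v)\big]=\kappa v^{\kappa-1}G_r(z/v).$$
Integrating over $(0,1]$ and rescaling shows that
$$v\sim Q_s\text{ and }\xi\sim G_r\text{ independent}\quad\Longrightarrow\quad v\xi/s\sim F_r.\tag{3}$$

Scale so that $b=1$. If $\lambda=1$, the theorem follows from (1) and (3). If $y\ge1$, the expected cost is $\alpha\min(x,\lambda)\le\min(\alpha\,OPT,\beta)$. This is at most $\phi$, because $OPT+|x-y|\ge1$.

Now let $\lambda<1$ and $y<1$. Let $\mathcal E_s$ and $\mathcal L_s$ be the laws $F_\lambda$ and $F_{1/\lambda}$ scaled by $s$. By (2) and (3), the buying time has law
$$\mathcal L_1-y^\kappa\mathcal L_y+y^\kappa\mathcal E_y.$$
In this case $OPT+|x-y|\ge\max(x,y)$. Together with (1), this bounds the three terms.

- The law $\mathcal L_1$ costs $c=\theta\min(\beta x,\alpha)\le\theta\phi$.
- The law $\mathcal L_y$ costs at least what it would cost at price $y$, namely $\theta\min(\beta x,\alpha y)\ge yc$.
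- The law $\mathcal E_y$ costs at most $1/y$ times what it would cost at price $y$. That is at most $\min(\alpha x,\beta y)/y\le\phi/y$.

The total is at most $[\theta(1-y^{\kappa+1})+y^{\kappa-1}]\,\phi$. Since $(1-y^p)/p$ decreases in $p$,
$$\frac{1-y^{\kappa-1}}{1-y^{\kappa+1}}\ge\frac{\kappa-1}{\kappa+1}\ge\theta .$$
Hence the bracket is at most $1$. ∎

### 5.2 Rounding an Estimate

Suppose that we round an estimate of the price. The loss is then governed by the bias and the *squared* error of the estimate. This holds for any online problem.

Fix an input and an algorithm that receives a number $v$ in place of $b$. Suppose that its cost is a nonnegative running cost plus $b$ times a number of purchases. Let $R(s)$ and $M(s)$ be the expectations of these two quantities when $v\sim Q_s$.

**Theorem 2.** *Suppose that $R(s)+sM(s)\le\phi(s)$ for all $s>0$, where $\phi$ is concave and nondecreasing. Let $S\in[1/2,3/2]$ be random, and let $v\sim Q_{bS}$ given $S$. Then the expected cost at price $b$ is at most*
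$$\big(1+|\mathbf ES-1|+2^{\kappa+1}\mathbf E(S-1)^2\big)\,\phi(b).$$

*Proof.* By (2), $s^\kappa M(s)$ is nondecreasing. Therefore, for both $s\le b$ and $s\ge b$,
$$R(s)+bM(s)\le\phi(s)+(b-s)M(s)\le\phi(s)+(b-s)(b/s)^\kappa M(b).$$
Put $s=bS$. Since $\phi$ is concave, nonnegative and nondecreasing,
$$\mathbf E\phi(bS)\le\phi(b\,\mathbf ES)\le\big(1+(\mathbf ES-1)_+\big)\phi(b).$$
Convexity of $S^{-\kappa}$ gives $|S^{-\kappa}-1|\le2^{\kappa+1}|S-1|$ for $S\ge1/2$. Hence
$$\mathbf E[(1-S)S^{-\kappa}]\le(1-\mathbf ES)_++2^{\kappa+1}\mathbf E(S-1)^2 .$$
Multiply this by $bM(b)\le\phi(b)$ and add the two bounds. ∎

### 5.3 Lazy Rounding

The mean of $N$ quotes gives excess $O(1/N)$. Usually a much rougher estimate already determines the grid cell, which suggests stopping early. However, early stopping creates bias, and Theorem 2 charges for bias at first order. The next construction keeps the bias at $O(1/N)$ while reading only $O(\sqrt N)$ quotes on average.

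Fix an odd $C^3$ function $\chi$ with $0\le\chi'\le1$, with $\chi(u)=u$ on $[-1,1]$, and constant on $[2,\infty)$. Fix an integer $J\ge0$ and put $h=2^{-J}$.

Reserve the first quote $a_0$. Divide the later quotes into consecutive batches numbered $J,J-1,\dots,0$. Batch $j$ has $n_j=4^{J-j}$ quotes and mean $s_j$. Define
$$\rho_j=3^jha_0,\qquad \Psi_j(u)=s_j+\rho_j\,\chi\Big(\frac{u-s_j}{\rho_j}\Big),\qquad \hat s=\Psi_J\circ\dots\circ\Psi_1(s_0).$$
Each $\Psi_j(u)$ lies between $u$ and $s_j$. Thus $\hat s\in[b/2,3b/2]$, and in particular $\hat s\ge a_0/3$.

> **Algorithm 2: Lazy Rounding**
> 1. Draw the grid and read $a_0$.
> 2. For $j=J,\dots,1$, read batch $j$ and form the interval $I_j=\Psi_J\circ\dots\circ\Psi_j(\mathbb R)\cap[a_0/3,\infty)$. If $I_j$ contains no grid point, return the largest grid point below it.
> 3. Read batch $0$ and return $\hat s$ rounded down to the grid.

**Theorem 3.** *Algorithm 2 always returns $\hat s$ rounded down to the grid. It reads at most $145\kappa2^J$ quotes in expectation. For an absolute constant $C$, the variable $S=\hat s/b$ satisfies*
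$$|\mathbf ES-1|\le C4^{-J},\qquad \mathbf E(S-1)^2\le C4^{-J}.$$

*Proof.* The first claim holds because $\hat s\in I_j$.

Every $\Psi_i$ is 1-Lipschitz and $|\chi|\le2$, so $I_j$ has length at most $4\rho_j$. This interval is independent of the grid. It therefore contains a grid point with probability at most
$$\frac{4\kappa\rho_j}{a_0/3}=12\kappa3^jh.$$
Batch $j-1$ is read only in that event. The expected number of quotes is thus at most
$$2+\sum_{j\ge1}12\kappa\,3^j2^{-J}4^{J-j+1}=2+144\kappa2^J\le145\kappa2^J.$$
The two moment bounds are proved in Appendix B. ∎

### 5.4 Exact Rounding

When the noise law is known, the noise itself can supply the randomness of the grid.

**Theorem 4.** *Let $a_i=bZ_i$, where the $Z_i$ have Lipschitz densities $f_i$ on a common interval $[z_0,z_1]\subset[0,\infty)$. Suppose that $f_i\ge\eta\max f_i$ and $|zf_i'(z)|\le Hf_i(z)$ on this interval, with $\eta>0$. If*
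$$m\ge1+(\kappa-1+H)/\eta,$$
*then there is an independent random variable $Y\ge0$, whose law does not depend on $b$, such that*
$$v=e^{-Y}\max_{i\le m}a_i/z_1$$
*has law exactly $Q_b$.*

*Proof.* Let $W=\ln(z_1/\max_iZ_i)$. Writing $z=z_1e^{-w}$, its density is
$$g(w)=z\sum_if_i(z)\prod_{k\ne i}\Pr(Z_k\le z).$$
We have $\Pr(Z_k\le z)\le z\max f_k\le zf_k(z)/\eta$ on $(z_0,z_1)$. Hence the logarithm of each summand of $z^{-\kappa}g$ has derivative at least
$$1-\kappa-H+(m-1)\eta\ge0$$
with respect to $\ln z$. So $e^{\kappa w}g(w)/g(0)$ is nonincreasing in $w$. After a change at one point at most, it equals $\Pr(X>w)$ for a random variable $X\in(0,\infty]$.

Let $X_1,X_2,\dots$ be independent copies of $X$, and let $\nu=\sum_{k\ge0}\mathrm{Law}(X_1+\dots+X_k)$ on $[0,\infty)$. For each $w\ge0$, exactly one partial sum is the last one not exceeding $w$. Therefore
$$\int_{[0,w]}\Pr(X>w-t)\,\nu(dt)=1.$$
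It follows that the measure $\mu(dt)=\kappa e^{-\kappa t}\nu(dt)/g(0)$ satisfies
$$\int_{[0,w]}g(w-t)\,\mu(dt)=\kappa e^{-\kappa w}.$$
Integrating over $w$ shows that $\mu$ has mass one. Take $Y\sim\mu$. Then $W+Y$ is exponential with rate $\kappa$, so $v=be^{-(W+Y)}\sim Q_b$. ∎

Uniform noise has $\eta=1$ and $H=0$, so $\lceil\kappa\rceil$ quotes suffice. For the classical problem, this means two quotes. If they are uniform on $[0,2b]$, one simply takes $v=\max(a_1,a_2)/2$. Truncated normal laws also satisfy the hypotheses.

### 5.5 Sequential Algorithm

> **Algorithm 3: Sequential Ski Rental from Quotes**
>
> In each season $t$:
> 1. Draw a ski expert $j$ from the current Hedge weights.
> 2. Turn the quotes into a rounded price $v$.
> 3. Run Algorithm 1 on $(v,y_j^t)$.
> 4. Observe $b^t$ and $x^t$. Update Hedge with $l^t$ to control $R_T$, or with $\bar l^t$ to control $\bar R_T$.

Only step 2 depends on the quote model. The Hedge weights over ski experts do not depend on the quotes.

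## 6 Regret Analysis

We now state the main results.

**Theorem 5.** *Fix $\lambda\in(0,1]$. In (a) and (b), the implied constants depend only on $\lambda$.*

*(a) In the panel model, the optimal excess is $\Theta(\gamma_*)$. Without knowing the variances, Algorithm 3 achieves*
$$\bar R_T=O\big(T\gamma_*+\sqrt{T\ln(mn)}\big).$$
*Every learner has $\bar R_T=\Omega(T\gamma_*)$ on some input.*

*(b) In the budget model, the optimal excess is $\Theta(m^{-2})$. Algorithm 3 achieves*
$$\bar R_T=O\big(T/m^2+\sqrt{T\ln n}\big).$$
*Every learner has $\bar R_T=\Omega(T/m^2)$ on some input.*

*(c) For a known law satisfying Theorem 4, the optimal excess is zero, and $R_T\le\alpha\sqrt{T\ln n}$. Suppose instead that the $Z_i$ share a density that is continuous and positive on $(z_0,z_1)$, vanishes outside it, and tends to zero at $z_1$. Then for every $m$ the optimal excess is positive, and every learner has linear regret on some input.*

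The second result concerns the noise model of [19]. The learner knows $b_{\min}$ but nothing about the noise laws.

**Theorem 6.** *Let the prices be integers with $b^t\ge b_{\min}\ge2$, and let $a_i^t=b^t+\epsilon_i^t$. Suppose that the errors of buy expert $i$ have a fixed law on $[-1,1]$, with mean zero and variance $\sigma_i^2$. If*
$$\sigma_1^2\sigma_2^2\ge4\kappa/b_{\min}\qquad\text{or}\qquad\sum_i\sigma_i^2\ge2\kappa+2,$$
*then Algorithm 3 achieves*
$$R_T\le\alpha\sqrt{T\ln n}+25\sqrt T/\lambda .$$

Thus two buy experts of constant variance suffice once prices exceed a constant. The bound does not involve the largest price, the number of buy experts, or a gap between their variances. Our benchmark experts run Algorithm 1 in place of CostRobust, and our bound holds in expectation.

### 6.1 Upper Bounds in Theorem 5

Suppose that step 2 of Algorithm 3 gives expected cost at most $(1+\varepsilon_t)\phi$ in season $t$. Since $\bar l_j^t\in[1,\alpha]$, the Hedge bound gives
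$$\bar R_T\le\alpha\sqrt{T\ln n}+\alpha\sum_t\varepsilon_t.\tag{4}$$

**Part (a).** Round the estimate $\sum_iw_ia_i$, where $w$ is a probability vector. It is unbiased. For $w_i=\gamma_*/\gamma_i$, its relative variance is at most $\gamma_*$. Theorems 1 and 2 then give excess at most $2^{\kappa+1}\gamma_*$.

If the variances are unknown, put $e_i^t=a_i^t/b^t-1$. Choose $w^t$ by running Hedge on the gradients of the convex losses $\langle w,e^t\rangle^2$. The entries of these gradients lie in $[-1/2,1/2]$, so
$$\sum_t\mathbf E\langle w^t,e^t\rangle^2\le T\gamma_*+\sqrt{T\ln m}.$$
The estimate remains unbiased because $w^t$ depends only on earlier seasons. Now apply Theorem 2 and (4).

**Part (b).** If $m\ge145\kappa$, run Algorithm 2 with the largest $J$ such that $145\kappa2^J\le m$. Given $\hat s$, its output has law $Q_{\hat s}$. Theorems 1–3 give excess $O(4^{-J})=O(m^{-2})$. For smaller $m$, round a single quote, which gives constant excess. Then apply (4).

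**Part (c).** By Theorem 4, following expert $j$ gives expected ratio exactly $l_j^t$. The claims follow from Theorem 1 and the Hedge bound. ∎

### 6.2 Lower Bounds in Theorem 5

A nearly optimal rule must often buy just before time $\lambda b$, and must rarely buy after it. Its buying time therefore distinguishes nearby prices.

**Lemma 7.** *Let $y=4$ and $0<h\le1/16$. Let $P_-,P_0,P_+$ describe a rule and its quotes at prices $1-2h$, $1$ and $1+2h$. Suppose that $\mathbf E[ALG]\le(1+\varepsilon)\phi$ in all three cases, for every $x$. Put $\delta=5\varepsilon/\lambda$ and $A=\{\tau\ge\lambda(1-h)\}$. Then*
$$P_0(A)\ge h-\delta,\qquad P_-(A)\le\frac\delta h,\qquad P_+(A)\le12h+\frac\delta{3h}.$$

*Proof.* Let $b$ be any of the three prices. Put $U=\min(\tau/b,2)$ and $F(z)=\Pr(U<z)$. For $z\le\lambda$, the guarantee at $x=zb$ implies
$$z-\int_0^zF+F(z)\le(1+\varepsilon)\alpha z.$$
Grönwall's inequality gives
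$$F(z)\le\big((1+\varepsilon)\alpha-1\big)(e^z-1)\le F_\lambda(z)+3\varepsilon.\tag{5}$$
By convexity, $F_\lambda(z)\le z/\lambda$. Taking $b=1$ and $z=\lambda(1-h)$ proves the first bound.

At $x=y=4\ge3b$, the cost is at least $b(1+U)$, and $\phi=\beta b$. By (1), $\beta=1+\int_0^\lambda(1-F_\lambda)$. Hence
$$\mathbf EU\le\int_0^\lambda(1-F_\lambda)+2\varepsilon.$$
Take $z=\lambda(1-u)$ with $u\in[0,1]$. Subtract $\int_0^z(1-F)$ from both sides and use (5). Since $F_\lambda'\le\alpha$, we obtain
$$\mathbf E(U-z)_+\le\int_z^\lambda(1-F_\lambda)+5\varepsilon\le\lambda u^2+5\varepsilon .$$
Markov's inequality now gives, for $0<w\le1$,
$$\Pr\big(\tau/b\ge\lambda(1-u+w)\big)\le(u^2+\delta)/w.$$

At price $1-2h$, the event $A$ implies $\tau/b\ge\lambda(1+h)$, so we take $(u,w)=(0,h)$. At price $1+2h$, it implies $\tau/b\ge\lambda(1-3h)$, so we take $(u,w)=(6h,3h)$. ∎

In particular, if $\delta\le h^2/100$, then
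$$P_0(A)\ge0.99h,\qquad P_-(A)\le0.01h,\qquad P_+(A)\le13h.\tag{6}$$

**Part (a).** Put $h=\sqrt{\gamma_*}/8$ and $d_i=\sqrt{\gamma_i}/2$. At price $b$, let quote $i$ equal $1\pm d_i$ with probability $\frac12(1\pm(b-1)/d_i)$. Since $2h\le d_i\le1/4$ and $b\in[7/8,9/8]$, these laws are admissible.

Let $p_-,p_0,p_+$ be the probabilities of any given vector of quotes at the three prices. Then
$$p_-p_+=p_0^2\prod_i\Big(1-\frac{\gamma_*}{4\gamma_i}\Big)\ge\frac34p_0^2 .$$
The probability of $A$ given the quotes is the same at all three prices. The Cauchy–Schwarz inequality therefore yields
$$P_0(A)^2\le\tfrac43P_-(A)P_+(A).$$
This contradicts (6). Hence $\delta>h^2/100$, that is, $\varepsilon>\lambda\gamma_*/32000$.

**Part (b).** Put $h=1/(32m)$. Let every quote take values in $\{3/4,5/4\}$ with mean $b$. The Kullback–Leibler divergence of one quote under $P_0$ from one quote under $P_-$ is
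$$-\tfrac12\ln(1-64h^2)\le64h^2.$$
By Wald's identity, the divergence between the two complete runs is at most $64h^2m=2h$. On the other hand, data processing and (6) bound it from below by
$$P_0(A)\ln\frac{P_0(A)}{P_-(A)}-P_0(A)\ge0.99h(\ln99-1)>3h.$$
Here we used $(1-p)\ln(1-p)\ge-p$. So again $\delta>h^2/100$, and $\varepsilon=\Omega(\lambda/m^2)$.

**Part (c).** Since the density tends to zero at $z_1$, we can fix a small $h\le1/16$ and a point $z'\in(z_0,(1-3h)z_1)$ such that
$$m\Pr\big(Z_1>(1-3h)z_1\big)\le h/4,\qquad m\Pr(Z_1<z')\le h/4.$$
Under $P_0$, the quotes lie in the cube $[z',(1-3h)z_1]^m$ with probability at least $1-h/2$. On this cube the densities under $P_0$ and $P_-$ are continuous and positive. Their ratio is thus bounded by some constant $K$. Lemma 7 gives
$$h/2-\delta\le K\delta/h,$$
which bounds $\varepsilon$ away from zero.

**From one season to many.** Take $n=1$ and $y^t_1=4$, and build the input one season at a time. Once the earlier inputs are fixed, averaging over the earlier quotes and random choices turns the learner in season $t$ into a single-season rule.

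The arguments above supply a price, a length and quote laws on which this rule costs more than $(1+\varepsilon_0)\phi$, where $\varepsilon_0>0$ has the stated order. Since $\phi\ge OPT$, we get $\bar R_T\ge\varepsilon_0T$. This completes the proof of Theorem 5. ∎

### 6.3 Proof of Theorem 6

Sometimes the quotes happen to identify the price. We use these occasions to cancel the error made on all the others.

Call an integer a *candidate* if it lies within distance $1$ of every quote. The true price $b$ is always a candidate. Call the season *clear* if it is the only one. This happens whenever some error is positive and another is negative.

Let $s$ be the smallest candidate, so that $b-s\in\{0,1,2\}$. Define
$$p_k=\Pr(\text{not clear},\ b-s=k),\qquad |p|=p_0+p_1+p_2,\qquad \bar p=\Big(\frac{b_{\min}}{b_{\min}+2}\Big)^\kappa .$$
The vector $p$ does not depend on $b$.

We first check that $|p|\le\bar p$. We have $\Pr(\epsilon_i>0)\ge\mathbf E|\epsilon_i|/2\ge\sigma_i^2/2$, and the same bound holds for $\Pr(\epsilon_i<0)$. Under the first hypothesis,
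$$1-|p|\ge\sigma_1^2\sigma_2^2/2\ge2\kappa/b_{\min}\ge1-\bar p.$$
Under the second,
$$|p|\le2e^{-\sum_i\sigma_i^2/2}\le2^{-\kappa}\le\bar p.$$

Put $b_k=\max(b-k,b_{\min})\ge b/2$. By (2), $Q_{b_k}\le Q_b/\bar p$ as measures. Thus for every $q$ in the convex set $\mathcal K=\{q\in\mathbb R_{\ge0}^3:|q|\le\bar p\}$,
$$N_b^q=\frac{Q_b-\sum_kq_kQ_{b_k}}{1-|q|}$$
is a probability measure.

The learner estimates $p$ by its empirical frequencies in earlier seasons. She lets $q$ be the Euclidean projection of this estimate onto $\mathcal K$, with $q=0$ in the first season. If the season is not clear, she draws $v\sim Q_{\max(s,b_{\min})}$. If it is clear, she knows $b$ and draws $v\sim N_b^q$. Given the past, the law of $v$ is
$$\sum_kp_kQ_{b_k}+(1-|p|)N_b^q=Q_b+\sum_k(p_k-q_k)(Q_{b_k}-N_b^q).\tag{7}$$

We now bound the effect of the last sum. For any input $v\le b$, Algorithm 1 buys by time $b/\lambda$. Since $G_r(z)\le z/\lambda$, it buys before $x$ with probability at most $\min(1,x/(\lambda v))$. Its expected ratio is therefore at most $(1+b/v)/\lambda$.

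Under any $Q_u$, the mean of $1/v$ is at most $2/u$. So $b/v$ has mean at most $4$ under $Q_{b_k}$. The same is true under $N_b^q$, because $N_b^q\le Q_b$ on $(0,b/2]$ and $b/v\le2$ elsewhere.

By (7), the expected ratio when following expert $j$ is thus at most
$$l_j^t+\frac5\lambda\,\mathbf E\|p-q\|_1 .$$
Since $p\in\mathcal K$, projection does not increase the Euclidean error. Hence $\mathbf E\|p-q\|_1\le\sqrt{3/(t-1)}$ for $t\ge2$, and the error is at most $1$ for $t=1$. These errors sum to at most $5\sqrt T$. Adding the regret of Hedge proves the theorem. ∎

## 7 Other Online Problems

In *TCP acknowledgment*, each acknowledgment costs $b$ and waiting packets incur delay costs. In *vertex-weighted online matching*, arriving vertices are matched to free offline neighbors, and matching offline vertex $i$ earns $w_i>0$. With known parameters, the optimal ratios are $e/(e-1)$ and $1-1/e$, attained in [12] and [1]. Suppose now that $b$, or each $w_i$, is seen only through its own independent quotes.

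**Theorem 8.** *For both problems, the optimal ratio can be attained to within $O(\gamma_*)$ in the panel model with known $\gamma_i$, and to within $O(m^{-2})$ in the budget model. The constants are absolute. The ratio is attained exactly under the hypotheses of Theorem 4, with $\kappa=2$ for TCP acknowledgment and $\kappa=3$ for matching.*

*Proof.* **TCP acknowledgment.** The algorithm of [12] draws $z\sim F_1$ and runs a deterministic rule that depends on $b$ only through the threshold $zb$. Its expected cost is at most $\frac e{e-1}OPT$. By (3), we may replace this threshold with $v\xi$.

The offline optimum is a minimum of nondecreasing affine functions of $b$, so Theorem 2 applies. The three ways of producing $v$ in Section 6.1 give the claims.

**Matching.** Give vertex $i$ the priority $w_i\psi_i$, where the $\psi_i\in[0,1]$ are independent and have continuous laws. Match each arrival to its free neighbor of highest priority. The argument of [7] shows that this algorithm is $\Gamma$-competitive if
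$$z+\mathbf E[(1-\psi_i)\mathbf 1\{\psi_i>z\}]\ge\Gamma\qquad\text{for all }i\text{ and }z\ge0.\tag{8}$$

We recall that argument. When $j$ is matched to $i$, credit $w_i\psi_i$ to $j$ and $w_i(1-\psi_i)$ to $i$. Fix an edge $(i,j)$ and all priorities except that of $i$. Let $w_iz$ be the credit of $j$ when $i$ is deleted. Restoring $i$ only enlarges the set of free vertices at each step, so $j$ still receives at least $w_iz$. Moreover, $i$ is matched whenever $\psi_i>z$. Summing the expected credits over an optimal matching proves the claim.

Let $\psi$ have density $f(z)=1/(1-z)$ on $[0,1-1/e]$, with distribution function $F$. It satisfies (8) with $\Gamma=1-1/e$. The function $F(z)-zf(z)/3$ has derivative $f(3-f)/3\ge0$ on this interval. Hence the proof of (3), with $\kappa=3$, turns $v\sim Q_s$ into a priority distributed as $s\psi$. Together with Theorem 4, this proves the exact statement.

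In the other two models, round an estimate $w_iS$ of each weight, using independent grids. Then $\psi_i$ is distributed as $S\psi$, with $S$ independent of $\psi$, and $S\psi\le\frac32(1-1/e)<1$. The left side of (8) equals
$$\mathbf E\Big[S\Big(\frac zS+(1-\psi)\mathbf 1\{\psi>z/S\}\Big)\Big]+\mathbf E\big[(1-S)(1-F(z/S))\big].$$
The first term is at least $(1-1/e)\mathbf ES$. For the second, note that $s\mapsto F(z/s)$ is 4-Lipschitz on $[1/2,3/2]$. So (8) holds with
$$\Gamma=1-1/e-2|\mathbf ES-1|-4\,\mathbf E(S-1)^2.$$
The weighted mean of Section 6.1 and Theorem 3 give the two rates. ∎

## 8 Conclusion

An optimal ski-rental algorithm needs the buy cost only up to a coarse random rounding. As a result, $m$ unbiased quotes cost $\Theta(1/m)$, an average of $m$ quotes costs $\Theta(1/m^2)$, and suitable noise costs nothing. Sublinear regret does not require vanishing variance.

Our lower bounds are proved only for ski rental, and we have not optimized the dependence on $\lambda$. The two conditions in Theorem 5(c) leave irregular noise laws unclassified. We also do not know whether the inverse-square rate holds for every metrical task system with a noisy switching cost.

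## Appendix

### A. The inequality $\theta<1$

We must show that $g(\lambda)=\lambda(1-e^{-1/\lambda})-1+e^{-\lambda}$ is positive on $(0,1)$. We have $g(0+)=g'(0+)=g(1)=0$. The second derivative $e^{-\lambda}-\lambda^{-3}e^{-1/\lambda}$ has the sign of
$$k(\lambda)=1/\lambda-\lambda+3\ln\lambda.$$
Since $k'(\lambda)=-(\lambda^2-3\lambda+1)/\lambda^2$, the function $k$ first decreases from $+\infty$ and then increases to $k(1)=0$. So $g$ is first strictly convex and then strictly concave.

It is positive on the convex part because $g(0+)=g'(0+)=0$. On the concave part it starts at a positive value and ends at zero, so it is positive there too. ∎

### B. The moment bounds in Theorem 3

Scale so that $b=1$, and condition on $a_0$. Then $\rho_j\ge3^jh/2$. Throughout, $C$ denotes an absolute constant that may change from line to line. Put
$$u_0=s_0,\qquad u_j=\Psi_j(u_{j-1}),\qquad D_j=u_{j-1}-s_j,$$
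so that $\hat s=u_J$.

The quote errors are independent, centered and bounded by $1/2$. Hoeffding's inequality therefore gives $\|s_i-1\|_6\le Cn_i^{-1/2}=C2^ih$. Since $u_{j-1}$ lies in the convex hull of $s_0,\dots,s_{j-1}$,
$$\|D_j\|_6\le\sum_{i\le j}\|s_i-1\|_6\le C2^jh.\tag{9}$$

**Squared error.** By the choice of $\chi$,
$$|u_j-u_{j-1}|\le|D_j|\,\mathbf 1\{|D_j|>\rho_j\}\le|D_j|^3/\rho_j^2 .$$
So (9) gives $\|u_j-u_{j-1}\|_2\le Ch(8/9)^j$. Summing over $j$ and adding $\|s_0-1\|_2$ yields $\|\hat s-1\|_2\le Ch$.

**Third derivatives.** Regard $\hat s$ as a function of $s_0,\dots,s_J$. The first three derivatives of $\Psi_i$ are bounded by $1$, $C/\rho_i$ and $C/\rho_i^2$. The radii grow geometrically. Hence the chain rule bounds the first three derivatives of $\Psi_J\circ\dots\circ\Psi_{j+1}$ by $1$, $C/\rho_j$ and $C/\rho_j^2$.

For $j\ge1$, neither this composition nor $u_{j-1}$ depends on $s_j$. The first three derivatives of $u_j$ with respect to $s_j$ obey the same three bounds, and they all vanish when $|D_j|<\rho_j$. Therefore
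$$\Big|\frac{\partial^3\hat s}{\partial s_0^3}\Big|\le\frac C{h^2},\qquad 
\Big|\frac{\partial^3\hat s}{\partial s_j^3}\Big|\le\frac C{\rho_j^2}\mathbf 1\{|D_j|\ge\rho_j\}\le\frac{CD_j^2}{\rho_j^4}\quad(j\ge1).\tag{10}$$

**Bias.** We use Lindeberg's replacement method. Multiply each quote error in the batches by an independent uniform sign. Since $\hat s-1$ is an odd function of these errors, its expectation becomes zero.

Make the replacements one at a time. Every intermediate collection of errors is independent, centered and bounded by $1/2$, so it satisfies (9). A replacement preserves the first two moments of the error. By Taylor's theorem, a replacement in batch $j$ changes $\mathbf E\hat s$ by at most
$$Cn_j^{-3}\,\mathbf E\sup\Big|\frac{\partial^3\hat s}{\partial s_j^3}\Big|,$$
where the supremum is over the values of that one error in $[-1/2,1/2]$.

Varying this error moves $D_j$ by at most $1/n_j\le2^jh$. By (9) and (10), the expected supremum is at most $Ch^{-2}(4/81)^j$. This bound also holds for $j=0$. Batch $j$ contains $n_j$ errors, and $n_j^{-2}=16^jh^4$. Therefore
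$$|\mathbf E\hat s-1|\le C\sum_{j=0}^J16^jh^4\cdot h^{-2}\Big(\frac4{81}\Big)^j\le Ch^2\sum_{j\ge0}\Big(\frac{64}{81}\Big)^j\le Ch^2 .$$
Both moment bounds are uniform in $a_0$, and $h^2=4^{-J}$. ∎
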